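\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Unitary approximation to the exponential function compared with rational functions of all types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E^u$ be the error of the unitary best approximant of degree $n$ to $\e^z$ on $\ii[-\omega,\omega]$. We show that every rational function of type $(m,k)$ with $m+k\leq 2n$ has error at least $E^u/\sqrt{4+(E^u)^2}$. Thus, unitarity and equal degrees together cost at most a factor $2\sqrt2$, and this bound tends to two as $E^u\to0$. The same lower bound holds for the relative error on every compact connected set of capacity at least $\omega/2$. In this larger class a multiple of the diagonal Pad\'e approximant is optimal, and its error is at most $E^u/2$. The optimal error is a singular value $\sigma$ of a Hankel matrix of Bessel functions, which yields $2\sigma\leq E^u\leq 2\sigma/\sqrt{1-\sigma^2}$ for all $n$ and $\omega$. For $n\to\infty$ with $\omega=o(n)$, the known small-frequency formula for $E^u$ is asymptotically exact if and only if $\omega=o(n^{3/4})$.
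\end{abstract}

\section{Introduction}

We study how accurately a rational function with a given number of parameters can satisfy
\[
r(\ii x)\approx \e^{\ii\omega x},\qquad x\in[-1,1],
\]
for a frequency $\omega>0$. Let $\mathcal R_{m,k}$ be the set of rational functions of {\em type} $(m,k)$, i.e., complex quotients $p/q$ with $\deg p\leq m$ and $\deg q\leq k$. The error of Chebyshev approximation of this type is
\[
E^c_{m,k,\omega}:=\min_{r\in\mathcal R_{m,k}}\max_{x\in[-1,1]}|r(\ii x)-\e^{\ii\omega x}|.
\]
A rational function is {\em unitary} if it has modulus one on the imaginary axis. We write $E^u_{n,\omega}$ for the corresponding minimum over unitary functions in $\mathcal R_{n,n}$. Unitary best approximants were introduced by Jawecki and Singh~\cite{JS23} with a view to time integration.

Adapting an argument of Levin~\cite{Le86}, Jawecki~\cite{Ja24} proved that
\begin{equation}\label{eq:jaw}
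E^u_{n,\omega}/2\leq E^c_{n,n,\omega}<E^u_{n,\omega}.
\end{equation}
He also showed that, for fixed $n$ and $\omega\to0$, both errors are asymptotic to
\begin{equation}\label{eq:lead}
\Lambda_{n,\omega}:=2a_n(\omega/2)^{2n+1},\qquad a_n:=\frac{(n!)^2}{(2n)!\,(2n+1)!}.
\end{equation}

\smallskip
Unitarity imposes a second restriction, which \eqref{eq:jaw} does not measure: numerator and denominator must have the same degree. Every type $(m,k)$ with $m+k=2n$ has the same number of parameters, and such a type can be strictly better than $(n,n)$, see Example~\ref{ex}. The proof of \eqref{eq:jaw} counts zeros of a rational function built from the two competitors. For $m\neq k$ the degree of this function is too large for the count.

Different types have been compared in limiting regimes. The error is known asymptotically for fixed degrees on shrinking sets~\cite{Ja24b}, and for growing degrees on a fixed real interval or disk~\cite{Br84,Tr84}; see also~\cite{MM} for strong asymptotics on bounded intervals. These results do not cover imaginary intervals whose length grows with the degree. For that case, the a priori estimates of $E^u_{n,\omega}$ in~\cite{Ja25} rely on \eqref{eq:lead} or on a fit to computed data.

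\smallskip
In the present work we enlarge the class of competitors in \eqref{eq:jaw} to all types and to all connected sets of approximation. A {\em continuum} is a compact connected subset of $\C$ with more than one point, and $\capa$ denotes logarithmic capacity. Define
\begin{equation}\label{eq:Estar}
E^*_{n,\omega}:=\inf\Big\{\max_{z\in K}|r(z)\e^{-z}-1|\;:\; r\in\mathcal R_{m,k},\ m+k\leq 2n,\ \capa K\geq\omega/2\Big\},
\end{equation}
where $K$ ranges over continua. Every continuum of diameter at least $2\omega$ is admissible, in particular $\ii[-\omega,\omega]$. Hence $E^*_{n,\omega}\leq E^c_{m,k,\omega}$ for $m+k\leq2n$.

We show that $E^u_{n,\omega}/E^*_{n,\omega}$ always lies in $[2,2\sqrt2]$ and tends to two with vanishing error (Theorem~\ref{thm:main}). We solve the extremal problem \eqref{eq:Estar} exactly (Theorem~\ref{thm:pade}), and we determine how far \eqref{eq:lead} remains valid for $E^u_{n,\omega}$ when $\omega=o(n)$ (Proposition~\ref{prop:asym}).

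Several ideas in the proofs are borrowed. We use the order arrows of Butcher~\cite[Section~355]{Bu08}, a variant of order stars~\cite{WHN78}. The comparison of different types adapts Dubinin's dissymmetrization~\cite{Du14}. Winding number arguments for circular error curves, and error estimates by Hankel singular values, belong to Carath\'eodory--Fej\'er theory~\cite{AAK71,Tr81,TG83}. Transplanting a Pad\'e approximant to another set is related to Newman's trick as used in~\cite{Br84}.

\section{Main results}

\begin{theorem}\label{thm:main}
For all $n\geq0$ and $\omega>0$,
\begin{equation}\label{eq:main}
\frac{E^u_{n,\omega}}{\sqrt{4+(E^u_{n,\omega})^2}}\leq E^*_{n,\omega}\leq\frac{E^u_{n,\omega}}{2}.
\end{equation}
In particular, for all $m,k\geq0$ with $m+k\leq 2n$,
\begin{equation}\label{eq:interval}
E^u_{n,\omega}\leq\sqrt{4+(E^u_{n,\omega})^2}\;E^c_{m,k,\omega}\leq2\sqrt2\,E^c_{m,k,\omega}.
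\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:main}. The next two results are proved in Section~\ref{sec:pade}. Let $J_j$ denote the Bessel function of the first kind, and let $\sigma_{n,\omega}$ be the $(n+1)$st largest singular value of the infinite Hankel matrix $(J_{j+l+1}(\omega))_{j,l\geq0}$.

\begin{theorem}\label{thm:pade}
For all $n\geq0$ and $\omega>0$, the infimum \eqref{eq:Estar} is attained by a positive multiple of the $(n,n)$-Pad\'e approximant to $\e^z$ on a closed Jordan domain, and $E^*_{n,\omega}=\sigma_{n,\omega}<1$. Consequently,
\begin{equation}\label{eq:enclosure}
2\sigma_{n,\omega}\leq E^u_{n,\omega}\leq\frac{2\sigma_{n,\omega}}{\sqrt{1-\sigma_{n,\omega}^2}}.
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:asym}
Let $n\to\infty$ and $\omega=\omega(n)=o(n)$. Then
\[
\log\frac{E^u_{n,\omega}}{\Lambda_{n,\omega}}=-(1+o(1))\frac{\omega^4}{1024\,n^3}+o(1).
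\]
In this regime, $E^u_{n,\omega}/\Lambda_{n,\omega}\to1$ if and only if $\omega=o(n^{3/4})$.
\end{proposition}

\begin{remark}\rm
The hypotheses in \eqref{eq:Estar} are needed. With one more parameter, the $(n+1,n)$-Pad\'e approximant has error $\mathcal O(\omega^{2n+2})=o(E^u_{n,\omega})$ as $\omega\to0$. Without connectedness, $r\equiv1$ is arbitrarily accurate on unions of small disks around the points $2\pi\ii j$, and such unions have arbitrarily large capacity.

For the class \eqref{eq:Estar}, the upper bound in \eqref{eq:main} shows that the factor two cannot be lowered for any $n$ or $\omega$. For $m=k=n$ on the interval, \eqref{eq:jaw} is sharper than \eqref{eq:interval}. We do not determine whether \eqref{eq:interval} holds with the exact factor two for $m\neq k$, or whether $2\sqrt2$ is optimal for \eqref{eq:Estar}.
\end{remark}

The following example shows that \eqref{eq:interval} cannot be deduced from \eqref{eq:jaw} by monotonicity in the type.

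\begin{example}\label{ex}\rm
We show that $E^c_{3,1,\omega}<E^c_{2,2,\omega}$ for $\omega=5(\pi-\delta)/2$ and all sufficiently small $\delta>0$.

For $\kappa\in(0,1)$, the inequality $|p/q-\e^{\ii\omega x}|^2\leq1-\kappa^2$ is equivalent to $|p|^2+\kappa^2|q|^2\leq2\Re(p\bar q\,\e^{-\ii\omega x})$. We substitute $x=2y/5-1$, $p=\kappa P$ and $\bar q=Q$, and absorb a unimodular constant. Then $E^c_{m,k,\omega}\leq\sqrt{1-\kappa^2}$ if and only if some polynomials $P,Q$ of degrees at most $m,k$, not both zero, satisfy
\begin{equation}\label{eq:PQ}
\kappa(|P|^2+|Q|^2)\leq2\Im\big(PQ\,\e^{\ii(\delta-\pi)y}\big),\qquad y\in[0,5].
\end{equation}
Put $\ell(y)=\prod_{j=1}^4(y-j)$ and $\|P\|^2=\sum_{j=0}^5\binom5j|P(j)|^2$. Recall that numbers $B_0,\dots,B_5$ are the values at $0,\dots,5$ of a polynomial of degree $\leq4$ exactly when $\sum_j(-1)^j\binom5jB_j=0$.

Consider type $(2,2)$. Normalize $\|P\|^2+\|Q\|^2=1$ and let $\delta\to0$ along a sequence for which $P$ and $Q$ converge. The limit $W$ of $PQ$ satisfies $\Im(W\e^{-\ii\pi y})\geq0$ on $[0,5]$. Evaluation at the integers gives $\Im W\equiv0$. The sign changes of $\sin\pi y$ then give $W=-a\ell$ with $a\geq0$. The three ways to split $\ell$ into two monic quadratics give the products of norms $368$, $128$ and $112$. Thus $1\geq2\cdot112\,a$. Summing \eqref{eq:PQ} over $y=j$ with weights $\binom5j$ yields
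\[
\limsup\kappa/\delta\leq240\,a\leq120/112 .
\]

For type $(3,1)$, the factors $(y-1)(y-3)(y-4)$ and $y-2$ have squared norms $248$ and $48$. Scale them to real polynomials $P_0,Q_0$ with $P_0Q_0=-\ell$ and $\|P_0\|^2=\|Q_0\|^2=C:=\sqrt{248\cdot48}<110$. There is a real polynomial $B$ of degree $\leq4$ with
\[
2(-1)^j\big(B(j)-j\ell(j)\big)=\frac{120}{C}\big(P_0(j)^2+Q_0(j)^2\big),\qquad j=0,\dots,5,
\]
because the binomially weighted sums of both sides equal $240$. Factor $-\ell+\ii\delta B=PQ$ such that $P\to P_0$ and $Q\to Q_0$ as $\delta\to0$. The right-hand side of \eqref{eq:PQ} becomes
\[
2\ell\sin\pi y+2\delta(B-y\ell)\cos\pi y+\mathcal O(\delta^2).
\]
The first term is nonnegative and vanishes only at the integers. Near the integers, the second term exceeds $(120/110)\,\delta(|P|^2+|Q|^2)$ by a fixed multiple of $\delta$. Hence \eqref{eq:PQ} holds with $\kappa=120\,\delta/110$ for small $\delta$, which is impossible for type $(2,2)$.
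\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Proposition~\ref{prop:sectors} describes the plane as seen by a Pad\'e approximant. Proposition~\ref{prop:rouche} turns the approximation problems into questions on the capacities of certain sets in this plane. These capacities are compared in Propositions~\ref{prop:dissym} and~\ref{prop:arcdisk}, and the theorem is proved at the end of the section.

The Green function of a continuum always refers to the unbounded component of its complement. It has its pole at infinity and is extended by zero. For standard facts on conformal maps and capacity we refer to~\cite{Po92}.

\smallskip
Let $N=m+k$, and let $\widehat r_{m,k}=p/q$ be the Pad\'e approximant to $\e^z$. Its numerator and denominator have exact degrees $m$ and $k$, and $p(0)=q(0)=1$~\cite{BGM96}. Put
\[
F(z):=\widehat r_{m,k}(z)\,\e^{-z}.
\]
The polynomial $p'q-pq'-pq$ has degree $N$ and vanishes to order $N$ at the origin. Hence
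\begin{equation}\label{eq:logder}
\frac{F'(z)}{F(z)}=\frac{\mathrm{const}\cdot z^N}{p(z)q(z)}=-1+\mathcal O(1/z),\qquad z\to\infty.
\end{equation}
It follows that $F$ has $m$ simple zeros, $k$ simple poles, and no critical point outside the origin, where $F-1$ vanishes to order $N+1$. Since $\log F=-z+(m-k)\log z+\mathcal O(1)$ for large $z$, the only asymptotic values of $F$ are $0$ and $\infty$. Thus, each branch of $F^{-1}$ can be continued along every path in $\C\setminus\{0,1\}$.

From the origin emanate $N+1$ {\em up arrows}, which $F$ maps bijectively onto $[1,\infty)$, and $N+1$ {\em down arrows}, which it maps onto $(0,1]$. The two kinds alternate, and distinct arrows meet only at the origin.

\begin{proposition}\label{prop:sectors}
The unbounded arrows divide the plane into $N+2$ sectors. In cyclic order, these are an {\em end sector}, $m$ {\em zero sectors}, a second end sector, and $k$ {\em pole sectors}, with the following properties.
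\begin{itemize}
\item[(i)] $F$ maps each zero sector, and $1/F$ maps each pole sector, conformally onto $\C\setminus[1,\infty)$. In these sectors $|z|\sim\big|\log|F|\big|$ as $z\to\infty$.
\item[(ii)] The branch of $\log F$ which vanishes at the origin maps one end sector conformally onto the upper half-plane, and the other onto the lower half-plane. In these sectors $\log F\sim-z$ as $z\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
An up arrow either ends at a pole or tends to infinity, and each pole is the end of at most one arrow. So at least $m+1$ up arrows are unbounded. Likewise, at least $k+1$ down arrows are unbounded. By \eqref{eq:logder}, the tangent direction tends to $-1$ along an unbounded up arrow and to $+1$ along an unbounded down arrow.

Since arrows do not cross, the unbounded up arrows and the unbounded down arrows form two separate blocks in the cyclic order at the origin. Counting the arrows that lie between their members, these blocks contain at least $2m+1$ and $2k+1$ arrows, respectively. There are only $2N+2$ arrows, so equality holds. We obtain $m$ sectors between up arrows, each containing a down arrow that ends at a zero, and $k$ sectors between down arrows, each containing an up arrow that ends at a pole. The two remaining sectors contain no zeros or poles.

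In a zero sector, consider the branch of $F^{-1}$ which maps $(0,1)$ into the bounded arrow. It is analytic at $0$, and so it extends univalently to $\C\setminus[1,\infty)$. Its boundary values on the two sides of $[1,\infty)$ trace the two adjacent up arrows. Its image is therefore open and relatively closed in the sector, and equals the sector. Moreover, $\arg z\to\pi$ as $z\to\infty$ in the sector, which gives $\log|F|\sim|z|$. Pole sectors are treated in the same way.

In an end sector, $\log F$ is holomorphic, maps the boundary bijectively onto $\mathbb R$, and equals $-z+\mathcal O(\log|z|)$. The argument principle, applied to the intersection of the sector with a large disk, proves (ii).
\end{proof}

We now introduce coordinates in which all types $(m,k)$ look alike. On each end sector, let $w$ be the one of $\log F$ and $\overline{\log F}$ which takes values in the upper half-plane. Cut each zero sector into two {\em cells} along the curve where $F$ is real. On each cell, let $\xi$ be the one of $F$ and $\overline F$ which takes values in the upper half-plane. Treat the pole sectors in the same way, using $1/F$.

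This gives a chain of $2m$ zero cells and a chain of $2k$ pole cells, both numbered starting from the same end sector. Each cell is a copy of the closed upper half-plane, and the pieces fit together as follows.
\begin{itemize}
\item Cells $j$ and $j+1$ of a chain share the edge $\xi\in(-\infty,1]$ if $j$ is odd, and the edge $\xi\in[1,\infty)$ if $j$ is even.
\item The first and last zero cells meet the end sectors along $\xi=\e^w$, $w\geq0$. The first and last pole cells meet them along $\xi=\e^{-w}$, $w\leq0$.
\item If a chain is empty, the two end sectors share the corresponding edge.
\end{itemize}

For $m=k=n$ we have $F(\bar z)=\overline{F(z)}$ and $F(-z)=1/F(z)$. The reflection $z\mapsto\bar z$ interchanges the end sectors and reverses both chains, preserving $w$ and $\xi$. The reflection $z\mapsto-\bar z$ interchanges the two chains, preserving their numbering and $\xi$, and it acts on the end sectors as $w\mapsto-\bar w$. In particular, the left half-plane consists of the zero cells and of the quadrant
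\[
\mathcal Q:=\{\Re w\geq0,\ \Im w\geq0\}
\]
in each end sector.

\smallskip
We consider the disks and arcs
\begin{align*}
D_t&:=\{\xi:|\xi-c|\leq t\},\quad c=\sqrt{1+t^2},&&t>0,\\
\Gamma_t&:=\{\e^{\ii\theta}:|\theta|\leq2\arcsin t\},&&0<t<1.
\end{align*}
Each such set $T$ contains $1$, misses $(-\infty,0]$, and is invariant under conjugation and inversion. Let $L_{m,k}(T)$ be the component of $F^{-1}(T)$ which contains the origin. It is given by $\xi\in T$ in the cells and by $w\in\Log T$ in the end sectors, where $\Log$ is the principal branch. It is a continuum with connected complement, and a closed Jordan domain if $T$ is a disk. We put
\[
\rho_{m,k}(T):=\capa L_{m,k}(T),\qquad L:=L_{n,n},\qquad\rho:=\rho_{n,n}.
\]

\begin{proposition}\label{prop:rouche}
Let $T$ be one of the sets above. For $j=1,2$, let $F_j=r_j\e^{-z}$ with $r_j\in\mathcal R_{m,k}$, and let $K_j$ be a continuum with $F_j(K_j)\subset T$. Assume that $K_1$ has connected complement, coincides with $F_1^{-1}(T)$ in a neighbourhood of $K_1$, and contains at least $N+1$ zeros of $F_1-1$, counting multiplicity. Then $\capa K_2\leq\capa K_1$.
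\end{proposition}

\begin{proof}
Assume that $\capa K_2>\capa K_1$. Choose a level curve $\gamma_1$ of the Green function of $K_1$ so close to $K_1$ that $\capa\gamma_1<\capa K_2$ and $F_1(\gamma_1)\subset\C\setminus T$. Let $U$ be a simply connected open neighbourhood of $T$ whose closure misses $F_1(\gamma_1)$.

A Green level curve sufficiently close to $K_2$ lies in $F_2^{-1}(U)$ and has capacity larger than $\capa K_2$. The capacity of its subarcs varies continuously, so some subarc $\gamma_2$ satisfies $\capa\gamma_2=\capa\gamma_1$. Hence there is a conformal map $\Phi(z)=z+\mathcal O(1)$ of the exterior of $\gamma_1$ onto $\C\setminus\gamma_2$. On a level curve $\gamma$ slightly outside $\gamma_1$, we have $F_1\in\C\setminus U$ and $F_2\circ\Phi\in U$.

Write $r_j=p_j/q_j$ in lowest terms, and consider
\[
h:=q_1\,(q_2\circ\Phi)\,\e^z\,(F_1-F_2\circ\Phi)=p_1\,(q_2\circ\Phi)-q_1\,(p_2\circ\Phi)\,\e^{z-\Phi}.
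\]
This function is nonzero on $\gamma$, holomorphic outside $\gamma$, and $\mathcal O(z^N)$ at infinity. Its winding number along $\gamma$ is therefore at most $N$.

On the other hand, we may contract $F_2\circ\Phi$ to the constant $1$ within $U$. So $h$ has the same winding number as $(p_1-q_1\e^z)(q_2\circ\Phi)$. The first factor is entire and has at least $N+1$ zeros inside $\gamma$. The winding number of the second factor counts the zeros of $q_2$ inside $\Phi(\gamma)$, and is nonnegative. This is a contradiction.
\end{proof}

We draw two consequences. First, let $r\in\mathcal R_{m,k}$ satisfy $|r\e^{-z}-1|\leq E<1$ on a continuum $K$. With $t=E/\sqrt{1-E^2}$ we have $E=t/c$, so $c\,r\e^{-z}$ maps $K$ into $D_t$. Taking $K_1=L_{m,k}(D_t)$ gives
\begin{equation}\label{eq:capbound}
\capa K\leq\rho_{m,k}(D_t),\qquad t=E/\sqrt{1-E^2}.
\end{equation}

Second, we claim that
\begin{equation}\label{eq:unitarycap}
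\rho(\Gamma_t)=\omega/2\qquad\text{for }t=E^u_{n,\omega}/2\text{ and }0<\omega<(n+1)\pi .
\end{equation}
By \cite[Theorem~5.1 and Proposition~7.5]{JS23}, the unitary best approximant has the form $r^u(\ii x)=\e^{\ii(\omega x+\varphi(x))}$ with $\alpha:=\max_{[-1,1]}|\varphi|\in(0,\pi)$, and $\varphi$ takes the values $\pm\alpha$ alternately at points $-1=\eta_1<\dots<\eta_{2n+2}=1$. Thus $\alpha=2\arcsin t$. The function $F^u(z)=r^u(z/\omega)\e^{-z}$ maps $I=\ii[-\omega,\omega]$ into $\Gamma_t$, and it equals $1$ at $2n+1$ or more points of $I$.

The logarithmic derivative of $F^u$ has a nonzero numerator of degree $\leq2n$. Hence the $2n$ interior points $\eta_j$ are simple zeros of $\varphi'$, and there are no others. Near an interior point $\eta_j$ we may write $\varphi=\pm(\alpha-s^2)$ in a local coordinate $s$ which is real on the real axis, and $\varphi\in[-\alpha,\alpha]$ forces $s$ to be real. At all other points of $I$ the function $F^u$ is locally injective, and $|\varphi|>\alpha$ just beyond the endpoints. So $I$ coincides with $(F^u)^{-1}(\Gamma_t)$ near $I$. Both $I$ and $L(\Gamma_t)$ can therefore serve as $K_1$ in Proposition~\ref{prop:rouche}, which proves \eqref{eq:unitarycap}.

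\smallskip
Capacities will be compared through the following form of Dirichlet's principle.

\begin{proposition}\label{prop:test}
Let $K$ be a continuum with connected complement. Let $v\geq0$ be continuous and piecewise smooth on $\C$, with $v=0$ on $K$ and $v(z)=\log|z|-\log\rho_0+o(1)$ as $z\to\infty$. If
\begin{equation}\label{eq:energy}
\int_{\{v<\lambda\}}|\nabla v|^2\leq2\pi\lambda\qquad\text{for all }\lambda>0,
\end{equation}
then $\capa K\leq\rho_0$.
\end{proposition}

\begin{proof}
Let $G$ be the Green function of $K$. If $\capa K>\rho_0$, there are $\delta>0$ and a large $\lambda$ such that $v\geq\lambda+\delta$ on $\{G=\lambda\}$. The function $\min\{v/(\lambda+\delta),1\}$ is then admissible for the ring domain $\{0<G<\lambda\}$, whose condenser capacity is $2\pi/\lambda$. By \eqref{eq:energy}, its Dirichlet integral is at most $2\pi/(\lambda+\delta)$, a contradiction.
\end{proof}

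A Green function satisfies \eqref{eq:energy} with equality. We build test functions from pieces of the Green function of $L(T)$. By symmetry, this function is given by a single function $u_0(w)$ on both end sectors, and by functions $u_j(\xi)$ on the $j$th cell of both chains, with
\begin{equation}\label{eq:palin}
u_j=u_{2n+1-j},\qquad j=1,\dots,2n.
\end{equation}
Proposition~\ref{prop:sectors} shows that, at infinity,
\begin{equation}\label{eq:uasym}
u_0=\log|w|-\log\rho(T)+o(1),\qquad u_j=\log\log|\xi|-\log\rho(T)+o(1).
\end{equation}

\begin{proposition}\label{prop:dissym}
If $m+k=2n$, then $\rho_{m,k}(T)\leq\rho(T)$.
\end{proposition}

\begin{proof}
In the plane of type $(m,k)$, define $v=u_0$ on both end sectors. On the zero cells and the pole cells, in order, let $v$ be given by
\[
u_1,\dots,u_m,u_m,\dots,u_1\qquad\text{and}\qquad u_1,\dots,u_k,u_k,\dots,u_1,
\]
respectively. Across each edge we find either two identical functions, or two functions which meet along an edge of the same kind in the diagonal plane. Thus $v$ is continuous, and it vanishes on $L_{m,k}(T)$.

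By \eqref{eq:palin}, the functions $u_1,\dots,u_k$ are $u_{2n},\dots,u_{m+1}$. So $v$ consists of exactly the same pieces as the Green function of $L(T)$. Dirichlet integrals are invariant under conformal and anticonformal maps, and hence \eqref{eq:energy} holds with equality. By \eqref{eq:uasym} and Proposition~\ref{prop:sectors}, we have $v=\log|z|-\log\rho(T)+o(1)$. The assertion follows from Proposition~\ref{prop:test}.
\end{proof}

\begin{proposition}\label{prop:arcdisk}
For $0<t<1$ and $t'=t/\sqrt{1-t^2}$,
\[
\rho(D_t)\leq\rho(\Gamma_t)\leq\rho(D_{t'}).
\]
\end{proposition}

\begin{proof}
Consider the rational function of degree two
\[
A(\zeta):=\frac{1+t\zeta}{1+t/\zeta}.
\]
On the unit circle it equals $\exp(2\ii\arg(1+t\zeta))$ and covers $\Gamma_t$ twice. It therefore maps $\{|\zeta|>1\}$ conformally onto $\C\setminus\Gamma_t$. This map preserves the upper half-plane, sends $(1,\infty)$ onto itself, and sends $(-\infty,-1)$ onto $(-\infty,1)$.

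Both test functions below are symmetric under $z\mapsto-\bar z$. It suffices to define them on the zero cells and on the quadrants $\mathcal Q$.

\smallskip
{\em The upper bound.} Let $c'=\sqrt{1+t'^2}=t'/t$. The function $\psi=c'+t'A^{-1}$ maps $\C\setminus\Gamma_t$ conformally onto $\C\setminus D_{t'}$. It fixes $\infty$, and it fixes $0$ since $A(-1/t)=0$. A conformal map between these domains is determined by two fixed points. Hence $\psi$ commutes with $\xi\mapsto1/\bar\xi$, and maps $\{|\xi|>1\}$ into itself.

Let $\widetilde\psi(w)=\log\psi(\e^w)$, with the branch that is real for $w>0$. This function is univalent in the right half-plane, continuous up to the boundary, and equal to $w+\mathcal O(1)$. It maps $\mathcal Q$ into $\mathcal Q$, and $\mathcal Q\cap\Log\Gamma_t$ into $\Log D_{t'}$.

Take the pieces $u_j$ which belong to $T=D_{t'}$. Put $v=0$ on $L(\Gamma_t)$, and elsewhere put $v=u_j\circ\psi$ on the $j$th zero cell and $v=u_0\circ\widetilde\psi$ on $\mathcal Q$. Then $v$ is continuous. Each piece is mapped injectively into the corresponding piece, so \eqref{eq:energy} holds. By \eqref{eq:uasym}, Proposition~\ref{prop:test} applies with $\rho_0=\rho(D_{t'})$.

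\smallskip
{\em The lower bound.} From now on, the pieces $u_j$ belong to $T=\Gamma_t$. The function $\chi(\xi)=A((\xi-c)/t)$ maps $\C\setminus D_t$ conformally onto $\C\setminus\Gamma_t$. We have the identity
\[
|1+t\zeta|^2-|1+t/\zeta|^2=(1-|\zeta|^{-2})\big(|1+t\zeta|^2-1+t^2\big).
\]
For $\zeta=(\xi-c)/t$ with $|\xi|\geq1$, we also have $|1+t\zeta|=|\xi-(c-1)|\geq2-c>\sqrt{1-t^2}$. Hence $|\chi(\xi)|>1$ whenever $|\xi|\geq1$ and $\xi\notin D_t$.

Let $\mathcal S=\mathcal Q\cap\{\Im w\leq\pi\}$. By the preceding inequality, $\widetilde\chi(w)=\Log\chi(\e^w)$ maps $\mathcal S\setminus\Log D_t$ injectively into $\mathcal S$. On the upper edge of $\mathcal S$ we have $\widetilde\chi(x+\ii\pi)=\tau(x)+\ii\pi$, with the increasing function
\[
\tau(x)=x+\log\big(1+(c-1)\e^{-x}\big)-\log\Big(1-\frac{t^2}{\e^x+c}\Big),\qquad x\geq0.
\]
The difference $\tau(x)-x$ is positive and decreases to zero. In particular, $\tau(x)/x$ is decreasing.

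Put $v=0$ on $L(D_t)$, and elsewhere put $v=u_j\circ\chi$ on the $j$th zero cell and $v=u_0\circ\widetilde\chi$ on $\mathcal S$. Let $b(x)=u_0(x+\ii\pi)$. On the half-plane $\mathcal P=\{\Im w\geq\pi\}$, define $v$ as the Poisson integral of $b(\tau(|x|))$. Then $v$ is continuous.

The function $u_0$ is harmonic on $\mathcal P$ and grows logarithmically, so it is the Poisson integral of $b(|x|)$. Since $b(\tau(x))-b(x)\to0$, we obtain $v-u_0\to0$ at infinity in $\mathcal P$. Together with \eqref{eq:uasym}, this gives $v=\log|z|-\log\rho(\Gamma_t)+o(1)$. On the cells and on $\mathcal S$, the Dirichlet integral over sublevel sets does not increase, by injectivity. To apply Proposition~\ref{prop:test}, it remains to prove
\begin{equation}\label{eq:halfplane}
\int_{\mathcal P\cap\{v<\lambda\}}|\nabla v|^2\leq\int_{\mathcal P\cap\{u_0<\lambda\}}|\nabla u_0|^2 .
\end{equation}

We first show that $b$ is increasing on $[0,\infty)$. Let $\Psi$ map the complement of $L(\Gamma_t)$ conformally onto the exterior of the unit disk, with $\Psi'(\infty)>0$. By symmetry, $\Psi$ preserves the left half-plane and the imaginary axis. The parts of the two quadrants and of the zero cells on which $|F|>1$ form a domain which is disjoint from $L(\Gamma_t)$. By Proposition~\ref{prop:sectors}, $\log F$ maps this domain conformally onto a right half-plane. We choose the branch $w=x+\ii y$ which agrees with our coordinate in the end sector containing the negative imaginary axis.

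The function $\vartheta=3\pi/2-\arg\Psi$ is harmonic for $x>0$ and takes values in $(0,\pi)$. Its boundary values vanish for $y>2\arcsin t$. Since $2\arcsin t<\pi$, the Poisson formula shows that $\partial_y\vartheta<0$ for $x>0$ and $y=\pi$. The Cauchy--Riemann equations for $\log\Psi$ now give $b'(x)=-\partial_y\vartheta(x+\ii\pi)>0$.

Next, let $\beta$ be any smooth increasing function on $[0,\infty)$ with $\beta(x)=\log x+\mathcal O(1)$ at infinity. The Poisson integral $V$ of $\beta(|x|)$ in the upper half-plane is the real part of
\[
\beta(0)-\frac{\ii}{\pi}\int_0^\infty\log\frac{s+w}{s-w}\,\mathrm d\beta(s).
\]
The imaginary part on the positive axis is $-\theta(x)$, where
\[
\theta(x)=\frac1\pi\int_0^\infty\log\frac{x+s}{|x-s|}\,\mathrm d\beta(s).
\]
Green's formula and an integration by parts give
\begin{align*}
\int_{\{V<\lambda\}}|\nabla V|^2&=2\int_0^\infty(\lambda-\beta)^+\,\mathrm d\theta\\
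&=\frac2\pi\int_{\{\beta(x)<\lambda\}}\int_0^\infty\log\frac{x+s}{|x-s|}\,\mathrm d\beta(s)\,\mathrm d\beta(x).
\end{align*}
We apply this to $\beta=b\circ\tau$ and to $\beta=b$. For $0<x<s$ we have $1<\tau(s)/\tau(x)\leq s/x$, and hence
\[
0<\log\frac{x+s}{|x-s|}\leq\log\frac{\tau(x)+\tau(s)}{|\tau(x)-\tau(s)|}.
\]
Since $\mathrm db\geq0$, substituting $\tau(x)$ and $\tau(s)$ as new variables proves \eqref{eq:halfplane}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with $0<\omega<(n+1)\pi$ and put $t_u=E^u_{n,\omega}/2\in(0,1)$.

Let $r$ and $K$ be admissible in \eqref{eq:Estar}, with error $E$. For the lower bound we may assume $E<1$ and, after increasing $m$, that $m+k=2n$. Suppose that $t=E/\sqrt{1-E^2}<t_u$. Combining \eqref{eq:capbound}, Propositions~\ref{prop:dissym} and~\ref{prop:arcdisk}, and \eqref{eq:unitarycap}, we obtain
\[
\omega/2\leq\rho_{m,k}(D_t)\leq\rho(D_t)\leq\rho(\Gamma_t)<\rho(\Gamma_{t_u})=\omega/2.
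\]
The strict inequality holds because $L(\Gamma_t)$ is a proper subset of $L(\Gamma_{t_u})$ and both are continua with connected complement. This contradiction shows $t\geq t_u$. Equivalently, $E\geq t_u/\sqrt{1+t_u^2}$, which is the lower bound in \eqref{eq:main}.

For the upper bound, let $t'=t_u/\sqrt{1-t_u^2}$ and $c'=\sqrt{1+t'^2}$. By Proposition~\ref{prop:arcdisk} and \eqref{eq:unitarycap}, the continuum $L(D_{t'})$ has capacity at least $\omega/2$. On this set, $\widehat r_{n,n}/c'$ has relative error at most $t'/c'=t_u$.

Finally, let $\omega\geq(n+1)\pi$. Then $E^u_{n,\omega}=2$ by \cite[Proposition~4.5]{JS23}, and $r\equiv0$ shows $E^*_{n,\omega}\leq1$. The error $E^*_{n,\omega}$ is nondecreasing in $\omega$, and $E^u_{n,\omega}$ is $1$-Lipschitz in $\omega$. Letting the frequency tend to $(n+1)\pi$ from below in the first case gives $E^*_{n,\omega}\geq1/\sqrt2$. This completes the proof of \eqref{eq:main}, and \eqref{eq:interval} follows since $E^u_{n,\omega}\leq2$.
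\end{proof}

\section{Proofs of Theorem~\ref{thm:pade} and Proposition~\ref{prop:asym}}\label{sec:pade}

In this section $F=\widehat r_{n,n}\e^{-z}$ and $M=2n+1$. We use the theorem of Adamjan, Arov and Krein~\cite{AAK71} in the following form. Let $f=\sum_{j\in\mathbb Z}f_j\zeta^j$ be bounded on the unit circle. Let $\mathcal H_n$ be the class of functions which are meromorphic in $1<|\zeta|\leq\infty$, have at most $n$ poles there, and are bounded near the circle. Then the $L^\infty$ distance from $f$ to $\mathcal H_n$ equals the $(n+1)$st singular value of $(f_{j+l+1})_{j,l\geq0}$.

\begin{proof}[Proof of Theorem~\ref{thm:pade}]
The Jordan domains $L(D_t)$ increase strictly and continuously with $t$. They shrink to the origin as $t\to0$, and their diameters are unbounded as $t\to\infty$. Hence there is exactly one $t>0$ with $\rho(D_t)=\omega/2$. By \eqref{eq:capbound} and Proposition~\ref{prop:dissym}, no admissible pair in \eqref{eq:Estar} has error below $t/c$. The function $\widehat r_{n,n}/c$ attains this error on $L(D_t)$. Thus $E^*_{n,\omega}=t/c<1$.

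Let $\Phi(\zeta)=\omega\zeta/2+\mathcal O(1)$ map $\{|\zeta|>1\}$ conformally onto $\C\setminus L(D_t)$. It extends analytically across the unit circle, because $F$ has no critical points on $\partial L(D_t)$. Put
\[
f(\zeta)=\exp\Big(\frac\omega2\big(\zeta-\zeta^{-1}\big)\Big)=\sum_{j\in\mathbb Z}J_j(\omega)\zeta^j,\qquad h=\frac{f\cdot(F\circ\Phi)}{c}.
\]
The exponential factors in $h$ cancel at infinity, so $h\in\mathcal H_n$. On the unit circle, $f$ has modulus one and winding number zero, and $F\circ\Phi$ traverses $\partial D_t$ exactly $M$ times. Hence $h-f$ has constant modulus $t/c$ and winding number $M$.

Suppose that some $\widetilde h\in\mathcal H_n$ is closer to $f$ than $h$. By Rouch\'e's theorem, $h-\widetilde h$ then has winding number $M=2n+1$ on a slightly larger circle. This is impossible for a function with at most $2n$ poles outside that circle. Therefore $\sigma_{n,\omega}=t/c=E^*_{n,\omega}$, and \eqref{eq:enclosure} is a rearrangement of \eqref{eq:main}.
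\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Let $X=(F-1)/(F+1)$. The condition $F\in D_t$ is equivalent to $|X|\leq t/(1+c)$. On the union of the sets $L(D_t)$, the function $X$ is an $M$-fold covering of the unit disk, branched only at the origin.

The Pad\'e numerator is
\[
p(z)=1+\frac z2+\frac{n-1}{4(2n-1)}z^2+\dots+\frac{n!}{(2n)!}z^n,
\]
and $q(z)=p(-z)$. Thus $pq=1-z^2/(4(2n-1))+\mathcal O(z^4)$. Integrating \eqref{eq:logder} and using $X=\tanh(\tfrac12\log F)$, we find for $n\geq1$ that
\[
2X=\pm a_nz^M\Big(1+\frac{M}{M+2}\cdot\frac{z^2}{4(2n-1)}+\mathcal O(z^4)\Big),\qquad z\to0.
\]
Hence $2X=\pm a_ns^M$ defines a conformal coordinate $s$. Its inverse
\[
z=s+\mu s^3+\dots,\qquad\mu=-\frac1{4(2n-1)(2n+3)},
\]
is odd, has real coefficients, and is univalent in $|s|<R:=(2/a_n)^{1/M}$. Stirling's formula gives $R\sim4n/\e$.

The extremal set $L(D_t)$ of capacity $\omega/2$ corresponds to a disk $|s|\leq\varrho$. Put $\varepsilon=\varrho/R$, so that $\varepsilon^M=t/(1+c)$ and $E^*_{n,\omega}=2\varepsilon^M/(1+\varepsilon^{2M})$. Koebe's quarter theorem gives $\varrho\leq2\omega$, and so $\varepsilon\to0$. Theorem~\ref{thm:main} now yields
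\begin{equation}\label{eq:Eurho}
E^u_{n,\omega}=(1+o(1))\,4\varepsilon^M=(1+o(1))\,2a_n\varrho^M .
\end{equation}

By the coefficient bounds for univalent functions, the following expansions for $s=\varrho\e^{\ii\theta}$ hold with absolute constants:
\begin{gather*}
\log|z/\varrho|=\delta\cos2\theta+\delta'\cos4\theta+\mathcal O(\varepsilon^6),\\
\Re(\varrho/z)^2=\cos2\theta-2\delta+\mathcal O(\varepsilon^4),\qquad\Re(\varrho/z)^4=\cos4\theta+\mathcal O(\varepsilon^2).
\end{gather*}
Here $\delta=\mu\varrho^2=\mathcal O(\varepsilon^2)$ and $\delta'=\mathcal O(\varepsilon^4)$. On $\partial L(D_t)$ we therefore have
\[
\log|z/\varrho|-\delta\Re(\varrho/z)^2-\delta'\Re(\varrho/z)^4=2\delta^2+\mathcal O(\varepsilon^6).
\]
We subtract the Green function of $L(D_t)$ from the left-hand side and apply the maximum principle in the exterior. Evaluation at infinity gives
\[
\log\frac{\omega}{2\varrho}=2\delta^2+\mathcal O(\varepsilon^6)=(1+o(1))\frac{\omega^4}{2048\,n^4},
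\]
where the last step uses $\varrho\sim\omega/2$ and $\mu\sim-1/(16n^2)$. Multiplying by $M$ and comparing \eqref{eq:Eurho} with \eqref{eq:lead} proves the assertion.
\end{proof}

\end{document}
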